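# Sample Reuse in Superposition: Tight Quantum Query Bounds for Data Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Data valuation scores each training point by its effect on a learned model, and its main cost is the number of models trained. Wang and Jia showed that maximum sample reuse estimates all $n$ Banzhaf values to additive error $\varepsilon$ from $O(\varepsilon^{-2}\log n)$ utility evaluations, and that $\Omega(1/\varepsilon)$ evaluations are necessary. This paper determines how far sample reuse can go when the utility is evaluated in superposition. For $n\ge 1/\varepsilon$, the quantum query complexity of the Banzhaf vector is $\Theta(\frac1\varepsilon\log\frac1\varepsilon\log\log\frac1\varepsilon)$ in $\ell_\infty$-norm, independently of $n$, and $\Theta(\frac{\sqrt n}\varepsilon\log\frac1\varepsilon)$ in $\ell_2$-norm. Known quantum methods give $\widetilde O(\min\{\sqrt n/\varepsilon,1/\varepsilon^2\})$ and $\widetilde O(n/\varepsilon)$. The Shapley vector costs $\Theta(\frac{\sqrt n}\varepsilon\log\frac1\varepsilon\log\log\frac1\varepsilon)$ in $\ell_2$-norm, so it is harder than the Banzhaf vector by an unbounded factor. The lower bounds hide the values behind random high-order interactions and then apply an uncertainty principle. They show that every logarithm above is necessary.

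## 1 Introduction

The Banzhaf and Shapley values measure the worth of a data point by averaging its marginal contributions over subsets of the training set. Each evaluation of the utility requires training a model, so it matters whether one evaluation can serve many points. The Maximum Sample Reuse (MSR) estimator of Wang and Jia (2023) uses every evaluation for all $n$ Banzhaf values.

Their analysis leaves two questions. The first is whether any estimator can approach their lower bound of $\Omega(1/\varepsilon)$ evaluations. A classical one cannot, because a single value can encode the bias of a coin, which takes $\Omega(1/\varepsilon^2)$ samples to estimate. A quantum one can do so for a single value, but known methods lose a factor of about $\sqrt n$ when they estimate all values at this rate.

The second question is whether the Banzhaf value is intrinsically cheaper than the Shapley value, as Wang and Jia argue. Later classical estimators attain the same $\ell_2$ bound for both (Li and Yu, 2024; Li, Yu and Low, 2026).

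We answer both questions in the quantum query model. Throughout, $L=\ln(1/\varepsilon)$ and $n_*=\min\{n,1/\varepsilon\}$. Table 1 summarizes the results.

**A quantum estimator with maximum sample reuse.** We estimate all Banzhaf values to error $\varepsilon$ with $\widetilde O(1/\varepsilon)$ queries, however large $n$ is. The whole vector therefore costs as much as one entry, up to logarithms in $1/\varepsilon$. In $\ell_2$-norm the cost is about the square root of that of MSR, in both $n$ and $\varepsilon$.

**Lower bounds that match up to constants.** We construct random utilities on which these costs are optimal. For $n\ge L^2$ the hard Banzhaf instances can be deterministic and $\{0,1\}$-valued. Thus the rate $1/\varepsilon$ is unattainable even quantumly, and we identify the order of the missing factor.

**A separation between Banzhaf and Shapley.** We also determine the $\ell_2$ complexity of the Shapley vector. It exceeds that of the Banzhaf vector by a factor $\Theta(\ln\ln n_*)$.

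| Task | Classical upper bound | From known quantum methods | This paper (quantum) |
|---|---|---|---|
| Banzhaf, $\ell_2$ | $O(n/\varepsilon^2)$ | $\widetilde O(n/\varepsilon)$ | $\Theta\big(\frac{\sqrt n}{\varepsilon}L\big)$ |
| Banzhaf, $\ell_\infty$ | $O(\varepsilon^{-2}\log n)$ | $\widetilde O(\min\{\sqrt n/\varepsilon,\varepsilon^{-2}\})$ | $\Theta\big(\frac1\varepsilon L\ln\ln n_*\big)$ |
| Shapley, $\ell_2$ | $O(n/\varepsilon^2)$ | $\widetilde O(n/\varepsilon)$ | $\Theta\big(\frac{\sqrt n}{\varepsilon}L\ln\ln n_*\big)$ |

*Table 1: Queries for error $\varepsilon$ with probability $2/3$, when $n\ge L^3$. Section 3 explains the middle columns.*

## 2 Background: From Data Values to Gradients to Queries

**Problem set-up.** Let $N=\{1,\dots,n\}$ be the training set. Let $u(S,r)\in[0,1]$ be the score, given to finitely many bits, of a model trained on $S\subseteq N$ with random seed $r\in[R]$. As in Wang and Jia (2023), the utility is the expected score $U(S)=\frac1R\sum_r u(S,r)$. Deterministic training is the case $R=1$.

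**Banzhaf and Shapley values.** For $y\in[0,1]^n$, let $\bar U(y)$ be the expectation of $U(S)$ when each $j$ joins $S$ independently with probability $y_j$. Put $\beta(p)=\nabla\bar U(p\mathbf 1)$. Then (Owen, 1972)
$$\phi^{\rm banz}=\beta(1/2),\qquad \phi^{\rm shap}=\int_0^1\beta(p)\,dp .$$
Both vectors lie in $[-1,1]^n$. The $p$-biased Fourier expansion (O'Donnell, 2014, Chapter 8) reads
$$\bar U(p\mathbf 1+y)=\sum_{B\subseteq N}\frac{\widehat U_p(B)}{(p(1-p))^{|B|/2}}\,y^B,\qquad \sum_B\widehat U_p(B)^2=\mathbb E_p[U^2]. \tag{1}$$
Here $y^B=\prod_{j\in B}y_j$, and under $\mathbb E_p$ each point is included with probability $p$. In particular,
$$\|\beta(p)\|_2^2\le \frac{\mathbb E_p[U^2]}{p(1-p)}. \tag{2}$$
Formulas (1) and (2) hold for every real function on $2^N$.

**Quantum queries.** A query is the unitary $|S,r,c\rangle\mapsto|S,r,c\oplus u(S,r)\rangle$. All other operations are free. We say that a value can be *$\varepsilon$-approximated* in a given norm with $Q$ queries if, for every $R$ and every bit precision, some $Q$-query algorithm has the following property. For every $u$, its output satisfies $\|\widehat\phi-\phi\|\le\varepsilon$ with probability at least $2/3$.

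We assume throughout that $\varepsilon$ is below a sufficiently small absolute constant. The letter $C$ and the constants in $O,\Omega,\Theta$ are absolute.

## 3 Generic Quantum Estimators Lose Sample Reuse

Let $x=x(S)\in\{\pm1\}^n$ be the membership vector of $S$. For uniform $S$ and $r$, the random vector $X=(2u(S,r)-1)x$ has mean $\phi^{\rm banz}$. Up to normalization, MSR averages copies of $X$, which gives the classical Banzhaf bounds of Table 1. The Shapley vector also has a one-query unbiased estimator with second moment $O(n)$ (Li, Yu and Low, 2026).

One can feed these vectors to the multivariate quantum mean estimator of Cornelissen, Hamoudi and Jerbi (2022). Their norm is of order $\sqrt n$, so this costs $\widetilde O(\sqrt n/\varepsilon)$ queries in $\ell_\infty$-norm and $\widetilde O(n/\varepsilon)$ in $\ell_2$-norm. Alternatively, the Banzhaf values are amplitudes of the Fourier state of $2U-1$. Pure-state tomography recovers them in $\ell_\infty$-norm with $\widetilde O(\min\{\sqrt n/\varepsilon,1/\varepsilon^2\})$ queries (van Apeldoorn et al., 2023).

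Both tools are nearly optimal for the general problems they solve. Yet for $n\ge1/\varepsilon^2$, neither improves the $\ell_\infty$ cost of MSR polynomially. This leads to our question: *can an estimator keep both the reuse of samples and the quantum rate $1/\varepsilon$?*

## 4 Sample Reuse in Superposition

### 4.1 Efficient Banzhaf Value Estimation

Following Jordan (2005), we give each data point an integer register $z_j$. We prepare a product state, apply a phase $e^{iG(z)}$ with $G(z)\approx\langle z,\phi^{\rm banz}\rangle$, and measure each register in the Fourier basis. If $G(z)$ is a linear combination of utilities, the query cost is proportional to the sum of the absolute values of its coefficients.

**Baseline: the MSR phase.** The exact formula $\langle z,\phi^{\rm banz}\rangle=2\,\mathbb E_{1/2}[U(S)\langle z,x\rangle]$ costs about $\|z\|_2$. This is $\sqrt n$ times the size of a typical entry of $z$.

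**Proposed phase.** We use instead
$$G(z)=4\int\kappa_M(t)\,\bar U\big(\tfrac12\mathbf 1+\tfrac14\sin(tz)\big)\,dt .$$
The sine acts coordinatewise. The kernel $\kappa_M$ returns the derivative at $0$ of any trigonometric polynomial with frequencies at most $M$. This phase costs $O(M)$ for every $z$ and every $n$.

**Theorem 4.1.** *The Banzhaf value can be $\varepsilon$-approximated*

1. *in $\ell_2$-norm with $O\big(\frac{\sqrt n}\varepsilon\min\{\sqrt n,L\}\big)$ queries, for every $n$;*
2. *in $\ell_\infty$-norm with $O\big(\frac1\varepsilon L\ln\ln n_*\big)$ queries, for every $n\ge L^3$.*

**Proof overview.** The phase treats the Fourier term of a set $B$ exactly whenever $\sum_{j\in B}|z_j|\le M$, and it damps that term by $2^{-|B|}$ in any case. Hence $M$ need only be about $L$ times a typical entry of $z$. For the $\ell_\infty$ bound, a first run flags $\mathrm{poly}(1/\varepsilon)$ points whose values may be large, and a second run estimates those values. This removes $n$ from the union bound.

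### 4.2 Lower Bounds for Banzhaf Value Estimation

**Theorem 4.2.** *Every quantum algorithm that $\varepsilon$-approximates the Banzhaf value needs*

1. *$\Omega\big(\frac{\sqrt n}\varepsilon\min\{\sqrt n,L\}\big)$ queries in $\ell_2$-norm, for every $n$;*
2. *$\Omega\big(\frac1\varepsilon L\ln\ln n_*\big)$ queries in $\ell_\infty$-norm, for every $n\ge L^3$.*

*When $n\ge L^2$, these bounds hold even for deterministic utilities $U:2^N\to\{0,1\}$.*

**Proof overview.** Each score is a coin with mean $(1+\sin\theta(S))/2$, where $\theta$ is a Gaussian random function with interactions of all orders. Place $\theta$ in superposition and take the Fourier transform in $\theta$. A frequency is then a linear functional on utilities. A query changes its value on a bounded function $h$ by at most $\|h\|_\infty$.

Estimating the linear part of $\theta$ forces the corresponding frequencies to be spread out, even after we condition on the frequencies of all interactions. We may therefore measure this spread with a bounded $h$ whose linear part is large, provided its nonlinear part is well covered by the Gaussian prior. Riesz products are such functions. Their linear coefficients have $\ell_1$-norm of order $\min\{\sqrt n,L\}$, which is the factor in the first bound. In $\ell_\infty$-norm, sparse Riesz products force the frequencies to have exponential tails, and an uncertainty principle for such tails gives the factor $\ln\ln n_*$.

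### 4.3 The Shapley Value Is Strictly More Expensive

**Theorem 4.3.** *For every $n\ge L^3$, the quantum query complexity of $\varepsilon$-approximating the Shapley value in $\ell_2$-norm is $\Theta\big(\frac{\sqrt n}\varepsilon L\ln\ln n_*\big)$.*

**Intuition.** The Banzhaf value is governed by subsets of size about $n/2$. The Shapley value also depends on subsets of size about $2^{-g}n$ for every $g$. Scale $g$ costs a $1/g$ fraction of the Banzhaf cost, and a hard utility can vary independently across scales. The costs add up to a harmonic sum over $\Theta(\ln n_*)$ scales.

## 5 Limitation and Future Work

The estimators require training to be run coherently, and we count only queries, so the upper bounds describe what is possible in principle. The results are for constant confidence, and we have not optimized constants. We do not determine the $\ell_\infty$ complexity of the Shapley value, and our $\ell_\infty$ and Shapley bounds assume $n\ge L^3$. The hard utilities are not monotone. It remains open whether monotonicity removes any of the logarithms.

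## Appendix A: Extended Related Work

**Quantum estimation of values and gradients.** Burge et al. (2024) obtain a nearly quadratic speedup in $\varepsilon$ for the Shapley value of one player. For one value, $\Omega(1/\varepsilon)$ queries are necessary by the mean estimation bound of Nayak and Wu (1999). Jiang et al. (2026) simultaneously estimate the partial derivatives of the multilinear extension of a submodular function from independently prepared two-query states. Our estimator allows any bounded utility and keeps one state coherent through all the queries of a run.

Gilyén, Arunachalam and Wiebe (2019) combine Jordan's algorithm with high-order difference formulas. For their smoothness classes a factor $\sqrt n$ in the $\ell_\infty$ cost is unavoidable (see also Cornelissen, 2019). The orthogonality in (1) is what lets us avoid it.

**The Rademacher projection.** The Banzhaf vector is the linear part of a function on the cube. Approximating the linear part by a signed mixture of noise operators is the idea behind the Bourgain–Milman (1987) proof of Pisier's inequality. Our phase is a trigonometric version of their proxy, adapted to integer vectors and biased measures. Our test functions are rescaled forms of the Riesz product with which Bourgain (1984) showed that inequality to be sharp, truncated as in Iyer et al. (2020). Bourgain's example bounds the norm of a linear operator. Proposition B.6 turns such examples into bounds on all quantum algorithms.

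**Other tools.** Placing the oracle in superposition goes back to Ambainis (2002). The change of basis in Lemma B.5 is that of Zhandry (2019), in the form for product distributions due to Hamoudi and Magniez (2021). Bessen (2005) used trigonometric polynomials for phase estimation lower bounds. Tapered initial states for phase estimation appear in Bužek et al. (1999). The volume bound in Lemma B.7(a) is from Donoho and Stark (1989). The sinc product in Lemma B.4 and the logarithmic integral in Lemma B.7(b) are quantitative forms of the two directions of Ingham's (1934) theorem.

## Appendix B: Proofs

This appendix is organized as follows.

- B.1 constructs the phases and analyzes the readout.
- B.2 proves Theorem 4.1 and the upper bound in Theorem 4.3.
- B.3 reduces query lower bounds to uncertainty principles.
- B.4 proves Theorem 4.2 and the lower bound in Theorem 4.3.

### B.1 Phases and Readout

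A function $G:\mathbb Z^n\to\mathbb R$ has *mass* at most $M$ on a finite set $Z$ if, for each $z\in Z$, we have $G(z)=\sum_S\nu_z(S)U(S)$ with coefficients independent of $u$ and $\sum_S|\nu_z(S)|\le M$.

**Lemma B.1.** *If $G$ has mass at most $M\ge1$ on $Z$, then $|z\rangle\mapsto e^{iG(z)}|z\rangle$ can be applied to any state supported on $Z$, with error $10^{-3}$, using $O(M)$ queries.*

*Proof.* We use the following theorem (Low and Chuang, 2019; Gilyén, Su, Low and Wiebe, 2019). Suppose a unitary $\mathsf B$ satisfies $(\langle0|\otimes I)\mathsf B(|0\rangle\otimes I)=H$ with $H$ Hermitian. Then $e^{itH}$ can be applied with error $\eta$ using $O(t+\log(1/\eta))$ controlled calls to $\mathsf B^{\pm1}$.

To build $\mathsf B$, prepare, controlled on $z$, amplitude $\sqrt{|\nu_z(S)|/(MR)}$ on each $|S,r\rangle$ and the remaining amplitude on a dummy state. Query $u$. Rotate a flag qubit so that its $|0\rangle$ amplitude is $\operatorname{sign}(\nu_z(S))\,u(S,r)$, or $0$ on the dummy state. Undo the query and the preparation. This takes two queries and gives $H=\operatorname{diag}(G(z)/M)$. Take $t=M$. ∎

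Fix a real odd Schwartz function $\kappa$ with $\int\kappa(t)e^{ist}dt=is$ for $|s|\le1$. It is obtained by Fourier inversion of $is$ times an even smooth cutoff. Then $\kappa_M(t)=M^2\kappa(Mt)$ satisfies
$$\int\kappa_M(t)e^{ist}dt=is\quad(|s|\le M),\qquad \int|\kappa_M|\le CM,\qquad\int|t\,\kappa_M(t)|\,dt\le C. \tag{3}$$
For $p\in(0,1)$, write $q=\min\{p,1-p\}$ and define
$$G_{p,M}(z)=\frac2q\int\kappa_M(t)\,\bar U\Big(p\mathbf 1+\frac q2\sin(tz)\Big)dt,\qquad \mathcal E_{p,M}(z)=G_{p,M}(z)-\langle z,\beta(p)\rangle .$$

**Lemma B.2.** *The phase $G_{p,M}$ has mass at most $CM/q$. With $\rho=\frac12\sqrt{q/(1-q)}\le\sqrt{q/2}$,*
$$\mathcal E_{p,M}(z)=\frac2q\sum_{B\ne\emptyset}\widehat U_p(B)\,\rho^{|B|}\,\eta_B(z),$$
*where the functions $\eta_B$ satisfy:*

- *(a) $\eta_B$ depends only on the coordinates in $B$ and is odd in each of them;*
- *(b) $\eta_B(z)=0$ if $\sum_{j\in B}|z_j|\le M$;*
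- *(c) $\eta_B$ is $C$-Lipschitz in each coordinate, and hence $|\eta_B(z)|\le C|z_j|$ for each $j\in B$.*

*Proof.* The argument of $\bar U$ lies in $[0,1]^n$, so its value is a convex combination of utilities. The mass bound follows from (3).

Substituting (1) gives the expansion, with $\eta_B(z)=\int\kappa_M(t)\prod_{j\in B}\sin(tz_j)\,dt$ for $|B|\ge2$, and with $z_j$ subtracted from this integral for $B=\{j\}$. The empty set contributes $\int\kappa_M=0$. Property (a) is immediate. The product of sines has frequencies at most $\sum_{j\in B}|z_j|$. If this sum is at most $M$, the integral equals the derivative of the product at $t=0$, which proves (b). Property (c) follows from the last bound in (3). ∎

A *window* is a real, even, finitely supported unit vector $w\in\ell_2(\mathbb Z)$. Put $W(z)=\prod_jw(z_j)$. Expectations over $z$ refer to the distribution $W^2$.

The *Fourier measurement* of a register in state $v$ returns $\xi\in[-\pi,\pi)$ with density $\frac1{2\pi}|\sum_zv(z)e^{-iz\xi}|^2$. Our bounds leave room to round $\xi$ to a fine finite grid. The estimate $\widehat\phi_j$ is $\xi_j$ clipped to $[-1,1]$. For $\phi_j\in[-1,1]$ we have $2\pi-|\xi_j-\phi_j|>2$, so
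$$|\widehat\phi_j-\phi_j|\le\operatorname{dist}(\xi_j-\phi_j,2\pi\mathbb Z)\le\tfrac\pi2|e^{i\xi_j}-e^{i\phi_j}|. \tag{4}$$
Write $\partial_j\mathcal E(z)=\mathcal E(z+\mathbf e_j)-\mathcal E(z)$, and define the seminorm $\|\mathcal E\|_\nabla^2=\sum_j\mathbb E(\partial_j\mathcal E)^2$.

**Lemma B.3.** *Let $w(z)\propto\max\{T-|z|,0\}$ for an integer $T\ge1$.*

- *(a) If $G(z)=\langle z,\phi\rangle+\mathcal E(z)$ with $\phi\in[-1,1]^n$, then measuring all registers of $We^{iG}$ gives $\mathbb E\|\widehat\phi-\phi\|_2^2\le15n/T^2+5\|\mathcal E\|_\nabla^2$.*
- *(b) For every integer $d\ge1$, $\|\mathcal E_{p,dT}\|_\nabla^2\le Cq^{d-1}$.*

*Proof.* (a) Multiplication by $e^{i\xi_j}$ corresponds to a shift of $z_j$. By Plancherel,
$$\mathbb E|e^{i\xi_j}-e^{i\phi_j}|^2=\sum_z\big|W(z+\mathbf e_j)e^{i\mathcal E(z+\mathbf e_j)}-W(z)e^{i\mathcal E(z)}\big|^2\le2\sum_z(\partial_jW)^2+2\,\mathbb E(\partial_j\mathcal E)^2 .$$
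Here $\sum_z(\partial_jW)^2=6T/(2T^3+T)\le3/T^2$. Sum over $j$ and use (4).

(b) On the support of $W$, the function $\partial_j\eta_B$ vanishes unless $j\in B$ and $|B|>d$, and it is bounded by $C$. If $B\ne B'$ both contain $j$, some other coordinate lies in exactly one of them. Oddness in that coordinate makes $\partial_j\eta_B$ and $\partial_j\eta_{B'}$ orthogonal. Hence
$$\|\mathcal E_{p,dT}\|_\nabla^2\le\frac C{q^2}\sum_{|B|>d}|B|\,(q/2)^{|B|}\,\widehat U_p(B)^2\le Cq^{d-1}.\qquad∎$$

**Lemma B.4.** *Let $J\ge1$ be an integer, $H_J=\sum_{k\le J}1/k$, and $0<a\le1/H_J$. Put $T=4e/a$. There is a window $w$ with $\mathbb E e^{|z|/T}\le4$ whose Fourier measurement satisfies $\Pr[|\xi|>aH_J]\le8e^{-J}$.*

*Proof.* Let $w_0(z)=\prod_{k\le J}\frac{\sin(az/k)}{az/k}$. This is the characteristic function of a sum of independent uniform variables on the intervals $[-a/k,a/k]$. Its Fourier series therefore vanishes on $[-\pi,\pi)$ outside $[-aH_J,aH_J]$. Let $w_1$ be the restriction of $w_0$ to $|z|\le z_0:=eJ/a$, and let $w=w_1/\|w_1\|$.

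For $|z|\le1/a$ we have $w_0(z)\ge1-\sum_k\frac1{6k^2}\ge2^{-1/2}$, so $\|w_1\|^2\ge1/(2a)$. Also $|w_0(z)|\le(l/(a|z|))^l$ for $z\ne0$ and every integer $0\le l\le J$.

Taking $l=\lfloor a|z|/e\rfloor$ gives $|w_1(z)|\le e^{1-a|z|/e}$. Thus $\mathbb Ee^{a|z|/e}\le2ae^2(1+2e/a)\le4^4$, and Jensen's inequality gives the moment bound.

Taking $l=J$ gives $\|w_0-w_1\|^2\le e^{-2J}\sum_{|z|>z_0}(z_0/z)^2\le4z_0e^{-2J}$. The probability in question is at most $\|w_0-w_1\|^2/\|w_1\|^2\le8eJe^{-2J}\le8e^{-J}$. ∎

### B.2 Upper Bounds

For both $\ell_2$ bounds, use the window of Lemma B.3 with $T=\lceil10\sqrt n/\varepsilon\rceil$. If $\|\mathcal E\|_\nabla\le\varepsilon/10$, the mean squared error is at most $\varepsilon^2/5$, and Markov's inequality gives an $\varepsilon$-approximation. By Lemma B.1, it suffices to find a phase with this error and the claimed mass.

Put $d(p)=1+\lceil3L/\ln(1/q)\rceil$. Lemma B.3(b) gives
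$$\|\mathcal E_{p,\,d(p)T}\|_\nabla\le C\varepsilon^{3/2}. \tag{5}$$

**Theorem 4.1(1) (restated).** *The Banzhaf value in $\ell_2$-norm takes $O\big(\frac{\sqrt n}\varepsilon\min\{\sqrt n,L\}\big)$ queries.*

*Proof.* The phase $G_{1/2,\,d(1/2)T}$ has mass $O(TL)$ and satisfies (5). The exact phase $2\,\mathbb E_{1/2}[U(S)\langle z,x\rangle]$ has mass at most $2\|z\|_2\le2T\sqrt n$. Use the cheaper one. ∎

**Theorem 4.3 (upper bound, restated).** *For $n\ge L^3$, the Shapley value in $\ell_2$-norm takes $O\big(\frac{\sqrt n}\varepsilon L\ln\ln n_*\big)$ queries.*

*Proof.* Let $q_0=\max\{1/n,\varepsilon^3\}$ and $G=\int_0^1G_p\,dp$, with $G_p$ chosen as follows.

- If $q\ge q_0$, take $G_p=G_{p,\,d(p)T}$.
- If $q<q_0$ and $q_0=1/n$, take $G_p=\langle z,\beta(p)\rangle$. Each $\beta_j(p)$ is an average of marginal contributions, so the mass is at most $2nT$.
- If $q<q_0$ and $q_0>1/n$, take $G_p=0$. By (2), its error has seminorm $\|\beta(p)\|_2\le\sqrt{2/q}$.

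By (5) and the triangle inequality, the total error has seminorm $O(\varepsilon^{3/2})$. Since $1/q_0\le n_*^3$, the total mass is at most
$$4T+CT\int_{q_0}^{1/2}\Big(1+\frac L{\ln(1/q)}\Big)\frac{dq}q=O(TL\ln\ln n_*).\qquad∎$$

**Theorem 4.1(2) (restated).** *For $n\ge L^3$, the Banzhaf value in $\ell_\infty$-norm takes $O\big(\frac1\varepsilon L\ln\ln n_*\big)$ queries.*

*Proof.* Write $\phi=\phi^{\rm banz}$, so that $\|\phi\|_2^2\le4$ by (2). Use the window of Lemma B.4 with $J=\lceil4\ln n_*\rceil$ and $aH_J=\varepsilon/2$. Then $T=\Theta(\varepsilon^{-1}\ln\ln n_*)$ and $\delta:=8e^{-J}\le8n_*^{-4}$. Use the phase $G_{1/2,M}$ with $M=6T\ln T$, which has the claimed cost.

*The prepared state.* Fix $B$ and put $Y=\sum_{j\in B}|z_j|/T$. Since $Y^2\le3e^{Y/2}$, Lemma B.2(b,c) gives
$$\mathbb E\eta_B^2\le CT^2\,\mathbb E\big[Y^2\,\mathbf 1\{Y>M/T\}\big]\le CT^2e^{-M/(2T)}\,\mathbb Ee^{Y}\le C4^{|B|}/T .$$
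The $\eta_B$ are orthogonal by Lemma B.2(a), and $\rho=1/2$. Hence $\mathbb E\,\mathcal E_{1/2,M}^2\le C/T$. The prepared state is therefore within $2\cdot10^{-3}$ of $\bigotimes_jw_{\phi_j}$, where $w_t(z)=w(z)e^{izt}$. We prepare two copies and analyze the ideal state, which changes probabilities by less than $0.01$.

*First copy.* Measure each register with the projector onto $w$ and its complement. Flag $j$ if the complement is observed. This has probability
$$1-|\langle w,w_{\phi_j}\rangle|^2\le\|w-w_{\phi_j}\|^2\le\phi_j^2\,\mathbb Ez_j^2\le8T^2\phi_j^2 .$$
The expected number of flags is thus at most $\min\{n,32T^2\}\le n_*^3$.

If $|\phi_j|>\varepsilon$, the arcs of radius $\varepsilon/2$ around $0$ and $\phi_j$ are disjoint, so $|\langle w,w_{\phi_j}\rangle|\le2\sqrt\delta$. Such a point is missed with probability at most $4\delta$. There are at most $\min\{n,4/\varepsilon^2\}\le n_*^3$ such points.

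*Second copy.* Apply the Fourier measurement to the flagged registers, and output $0$ for all other points. Each flagged estimate is off by more than $\varepsilon/2$ with probability at most $\delta$. The total failure probability is at most $5\delta n_*^3+0.01\le40/n_*+0.01<1/3$. ∎

### B.3 From Queries to Uncertainty Principles

For $\theta:2^N\to\mathbb R$, let $\mathcal D_\theta$ be the distribution under which the scores $u(S,r)\in\{0,1\}$ are independent with means $(1+\sin\theta(S))/2$.

**Lemma B.5.** *For every $Q$-query algorithm there are orthogonal projectors $\Pi_v$ summing to the identity and a vector-valued trigonometric polynomial*
$$\psi(\theta)=\sum_{\nu\in\mathbb Z^{2^N},\ \|\nu\|_1\le Q}e^{i\langle\nu,\theta\rangle}\psi_\nu,\qquad\|\psi(\theta)\|=1\ \text{ for all }\theta,$$
*such that the algorithm outputs $v$ with probability $\|\Pi_v\psi(\theta)\|^2$ when $u\sim\mathcal D_\theta$.*

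*Proof.* Defer all measurements to the end. Store each $u(S,r)$ in a separate qubit, obtained from $|0\rangle$ by a real rotation through the angle $\pi/4+\theta(S)/2$. On the subspace where the query register holds $(S,r)$, a query is a CNOT from that qubit. These qubits act only as controls, so the output has the required distribution.

Conjugate the computation by the product of all the rotations. The storage qubits now start in $|0\rangle$, and the other gates and the final measurement are unchanged. On the $(S,r)$ subspace, a query becomes a CNOT conjugated by a single rotation. Its entries are linear combinations of $1$ and $e^{\pm i\theta(S)}$. Each query therefore raises the degree by at most one. ∎

The *spectrum* of a function is the support of its unitary Fourier transform. For $D,K\subseteq\mathbb R^m$, define
$$\gamma(D,K)=\sup\Big\{\int_D|F|^2:\ \|F\|_{L_2(\mathbb R^m)}=1,\ F\text{ has spectrum in }K\Big\}.$$
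This quantity is unchanged when either set is translated.

Let $\Lambda$ be one of the following linear maps from functions on $2^N$ to $\mathbb R^m$:
$$(\Lambda f)_j=\tfrac12\phi_j^{\rm banz}(f)=\mathbb E_{1/2}[fx_j]\quad(m\le n),\qquad\text{or}\qquad(\Lambda f)_j=\tfrac12\big(\phi^{\rm shap}_{2j-1}(f)-\phi^{\rm shap}_{2j}(f)\big)\quad(m\le n/2).$$

**Definition.** A *hiding family* for $\Lambda$ consists of a Euclidean space $(V,\|\cdot\|_V)$ of functions on $2^N$ with $\Lambda V=\mathbb R^m$, and a set $\mathcal T\subset V$ of at most $3^m$ test functions, such that:

- (H1) a standard Gaussian vector $\theta$ of $V$ has $\operatorname{Var}\theta(S)\le\varepsilon$ for every $S$;
- (H2) every $h\in\mathcal T$ has $\|h\|_\infty\le1$ and $\|h\|_V\le b:=\varepsilon^{-4/5}$.

**Proposition B.6.** *Suppose $Q$ queries suffice to $\varepsilon$-approximate the Banzhaf value in $\ell_2$ or $\ell_\infty$, or the Shapley value in $\ell_2$. Let $(V,\mathcal T)$ be a hiding family for the corresponding $\Lambda$. Let $D\subset\mathbb R^m$ be the ball of radius $3\varepsilon$ in the same norm, and put*
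$$Q'=Q+3b\sqrt m,\qquad K=\{z\in\mathbb R^m:\ |\langle z,\Lambda h\rangle|\le2Q'\ \text{ for all }h\in\mathcal T\}.$$
*Then $\gamma(D,K)\ge1/2$. For the Banzhaf value with $n\ge L^2$, the algorithm need only work for $R=1$ and scores in $\{0,1\}$.*

*Proof.* **Step 1: the algorithm estimates $\Lambda\theta$.** Draw a standard Gaussian $\theta\in V$ and then $u\sim\mathcal D_\theta$, with $R\ge\varepsilon^{-3}$. Let $f=2U-1-\theta$. Given $\theta$, the variable $2U(S)-1$ has mean $\sin\theta(S)$ and variance at most $1/R$. By (H1),
$$\mathbb Ef(S)^2\le1/R+\mathbb E\theta(S)^6/36\le2\varepsilon^3 .$$
We have $\mathbb E\|\Lambda f\|_2^2\le5\max_S\mathbb Ef(S)^2$. For the Banzhaf map this follows from (2). For the Shapley map it follows from $\|\Lambda f\|_2\le\|\phi^{\rm shap}(f)\|_2/\sqrt2$, (2), Minkowski's inequality and $\int_0^1(p(1-p))^{-1/2}dp=\pi$. Hence $\|\Lambda f\|_2\le\varepsilon$ with probability at least $1-10\varepsilon$.

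For the Banzhaf map, the sampling errors of different subsets are independent given $\theta$. They contribute at most $m2^{-n}/R$ to $\mathbb E\|\Lambda f\|_2^2$. So the same conclusion holds with $R=1$ when $n\ge L^2$.

Constant functions have value zero. Thus $\Lambda(2U-1)$ consists of the first $m$ Banzhaf values of $U$, or of the $m$ paired differences of its Shapley values. The algorithm yields an estimate $v$ of this vector with error at most $\sqrt2\varepsilon$, with probability at least $2/3$. Therefore
$$\Pr[\Lambda\theta-v\in D]\ge0.6. \tag{6}$$

**Step 2: the joint state has bounded spectrum.** Let $g$ be the square root of the Gaussian density on $V$, and let $\Psi(\theta)=g(\theta)\psi(\theta)$. The probability in (6) equals $\|\mathsf P\Psi\|^2$, where
$$\mathsf P=\sum_v\mathbf 1\{\Lambda\theta-v\in D\}\otimes\Pi_v$$
is an orthogonal projector.

Frequencies are linear functionals $\Xi$ on $V$. Under the density $|\widehat g|^2$, the variable $\Xi(h)$ is a centered Gaussian with variance $\|h\|_V^2/4$. Obtain $g_0$ from $g$ by deleting all frequencies with $|\Xi(h)|>3b\sqrt m$ for some $h\in\mathcal T$. A union bound gives $\|g-g_0\|^2\le2\cdot3^me^{-18m}\le10^{-4}$.

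Put $\Psi_0=g_0\psi$. Since $\psi(\theta)$ is always a unit vector, $\|\Psi_0\|\le1$ and $\|\Psi-\Psi_0\|\le0.01$. Multiplication by $e^{i\langle\nu,\theta\rangle}$ shifts $\Xi(h)$ by $\langle\nu,h\rangle$, and $|\langle\nu,h\rangle|\le Q$ by (H2). So $\Psi_0$ has spectrum in
$$K^*=\{\Xi:\ |\Xi(h)|\le Q'\ \text{ for all }h\in\mathcal T\}.$$

**Step 3: condition on the other frequencies.** Choose linear coordinates $(a,\zeta)$ on $V$ with $a=\Lambda\theta$, and let $(z,\tau)$ be the dual coordinates. Then $\Xi(h)=\langle z,\Lambda h\rangle+\langle\tau,\zeta(h)\rangle$. If $(z,\tau)$ and $(z',\tau)$ both lie in $K^*$, then $z-z'\in K$. Each section of $K^*$ at fixed $\tau$ therefore lies in a translate of $K$.

Take the Fourier transform of $\Psi_0$ in $\zeta$ only, and call the result $\widetilde\Psi_0(a,\tau)$. This transform commutes with $\mathsf P$. For every $v$ and almost every $\tau$, each component of $a\mapsto\Pi_v\widetilde\Psi_0(a,\tau)$ has spectrum in a translate of $K$. At most a fraction $\gamma(D,K)$ of its squared norm lies in $v+D$. Summing over components and $v$, and integrating over $\tau$, gives $\|\mathsf P\Psi_0\|^2\le\gamma(D,K)$. By (6), $\gamma(D,K)\ge(\sqrt{0.6}-0.01)^2>1/2$. ∎

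**Lemma B.7.** *Let $\alpha,\lambda>0$ and suppose $\gamma(D,K)\ge1/2$.*

- *(a) If $D$ is the $\ell_2$ ball of radius $\alpha$ and $K\subseteq\{\|z\|_1\le\lambda m\}$, then $\lambda\alpha\ge\sqrt m/10$.*
- *(b) Let $m\ge2$, $\ell=\frac13\ln m$ and $\omega(t)=\exp(\min\{|t|,\ell\})$. If $D=[-\alpha,\alpha]^m$ and $K\subseteq\{\sum_j\omega(z_j/\lambda)\le5m\}$, then $\lambda\alpha\ge\frac1{2\pi}\ln\ell-1$.*

*Proof.* (a) By Cauchy–Schwarz, a unit-norm $F$ with spectrum in $K$ has $|F|^2\le|K|/(2\pi)^m$ pointwise. An $\ell_1$ ball of radius $t$ has volume $(2t)^m/m!\le(2et/m)^m$, and $D$ lies in the $\ell_1$ ball of radius $\alpha\sqrt m$. Thus
$$\tfrac12\le|D||K|/(2\pi)^m\le(5\lambda\alpha/\sqrt m)^m .$$

(b) After a dilation we may assume $\lambda=1$. We first show that every unit-norm $F\in L_2(\mathbb R)$ supported in $[-\alpha,\alpha]$ satisfies
$$\int|\widehat F|^2\omega\ \ge\ e^{-4\alpha}\ell^{2/\pi}. \tag{7}$$
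Translate $F$ so that it is supported in $[0,2\alpha]$. Then $\Phi(s)=(2\pi)^{-1/2}\int F(t)e^{ist}dt$ belongs to the Hardy space $H^2$ of the upper half-plane. Let $\mathcal P(t)=1/(\pi(1+t^2))$. Every $H^2$ function satisfies $\ln|\Phi(s+i)|\le(\mathcal P*\ln|\Phi|)(s)$ for real $s$ (Garnett, 1981, Section II.4). By Jensen's inequality,
$$|\Phi(s+i)|^2\le e^{-(\mathcal P*\ln\omega)(s)}\,\big(\mathcal P*(|\Phi|^2\omega)\big)(s).$$
The kernel $\mathcal P$ is symmetric and unimodal, and $\ln\omega$ is even and nondecreasing in $|t|$. So $\mathcal P*\ln\omega$ is smallest at $0$, where it is at least $\frac2\pi\int_0^\ell\frac{t\,dt}{1+t^2}\ge\frac2\pi\ln\ell$. Integrating over $s$ gives
$$e^{-4\alpha}\le\int|F(t)|^2e^{-2t}dt=\int|\Phi(s+i)|^2ds\le\ell^{-2/\pi}\int|\Phi|^2\omega ,$$
which is (7).

Let $\Gamma$ be the one-dimensional Fourier multiplier $e^{-\omega/m}$, and let $\mathsf F_K$ be the projector onto functions with spectrum in $K$. By the assumption on $K$, we have $\mathsf F_K\preceq e^5\,\Gamma^{\otimes m}$. Since $\omega\le m$, we also have $e^{-\omega/m}\le1-\omega/(2m)$. By (7),
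$$\tfrac12\le\gamma(D,K)=\|\mathbf 1_D\mathsf F_K\mathbf 1_D\|\le e^5\,\big\|\mathbf 1_{[-\alpha,\alpha]}\Gamma\mathbf 1_{[-\alpha,\alpha]}\big\|^m\le\exp\big(5-\tfrac12e^{-4\alpha}\ell^{2/\pi}\big).$$
Hence $e^{-4\alpha}\ell^{2/\pi}\le12$, which gives the claim. ∎

### B.4 Lower Bounds

For $s,y\in\{-1,0,1\}^m$, an integer $1\le k\le m$ and a real $A\ge1$, define
$$P_{s,k,A}(y)=\frac13\operatorname{Im}\sum_{B\subseteq[m],\ |B|\le6A}\ \prod_{j\in B}\frac{iAs_jy_j}k,\qquad A_k=\frac L{16\ln(em/k)} .$$
The linear part of $P_{s,k,A}$ is $\frac A{3k}\langle s,y\rangle$, and its constant term is zero.

**Lemma B.8.** *Let $1\le A\le\min\{\sqrt k,A_k\}$. If at most $k$ of the products $s_jy_j$ are nonzero, then $|P_{s,k,A}(y)|\le1$. Moreover,*
$$\sum_{l\le6A}2^l\binom ml\binom kl\Big(\frac Ak\Big)^{2l}\le\varepsilon^{-1/2}. \tag{8}$$

*Proof.* The sum over all $B$ equals $\prod_j(1+iAs_jy_j/k)$. Its modulus is at most $(1+A^2/k^2)^{k/2}\le\sqrt e$. The omitted terms total at most $\sum_{l>6A}A^l/l!\le\sum_{l\ge1}(e/6)^l<1$. This proves the first claim. The left side of (8) is at most
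$$\sum_{l\le6A}(2m/k)^l(A^l/l!)^2\le(2m/k)^{6A}e^{2A}\le(em/k)^{8A}\le e^{L/2}.\qquad∎$$

**The Banzhaf instance.** For $m\le n$, let $V$ have the orthonormal basis
$$\sigma_B\,x^B\quad(\emptyset\ne B\subseteq[m]),\qquad\sigma_B^2=\varepsilon\,2^{-|B|}\binom m{|B|}^{-1}.$$
Then $\Lambda V=\mathbb R^m$ and $\operatorname{Var}\theta(S)=\sum_B\sigma_B^2\le\varepsilon$, so (H1) holds.

Let $s$ have exactly $k$ nonzero entries, and let $A$ be as in Lemma B.8. The function $h=P_{s,k,A}(x_1,\dots,x_m)$ has at most $\binom kl$ coefficients of degree $l$, each of size at most $(A/k)^l$. By Lemma B.8,
$$\|h\|_\infty\le1,\qquad\|h\|_V^2\le\varepsilon^{-3/2}\le b^2,\qquad\Lambda h=\frac A{3k}\,s. \tag{9}$$

**Theorem 4.2(1) (restated).** *The Banzhaf value in $\ell_2$-norm needs $\Omega\big(\frac{\sqrt n}\varepsilon\min\{\sqrt n,L\}\big)$ queries.*

*Proof.* Take $m=k=n$ and $A=\min\{\sqrt n,L/16\}$. Let $\mathcal T$ contain one test function for each $s\in\{\pm1\}^n$. By (9), this is a hiding family with $K=\{\|z\|_1\le6Q'n/A\}$. Proposition B.6 and Lemma B.7(a), with $\alpha=3\varepsilon$ and $\lambda=6Q'/A$, give $Q'\ge A\sqrt n/(180\varepsilon)$. Therefore
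$$Q\ge\sqrt n\Big(\frac A{180\varepsilon}-3\varepsilon^{-4/5}\Big)=\Omega\Big(\frac{A\sqrt n}\varepsilon\Big).\qquad∎$$

**Theorem 4.2(2) (restated).** *For $n\ge L^3$, the Banzhaf value in $\ell_\infty$-norm needs $\Omega\big(\frac1\varepsilon L\ln\ln n_*\big)$ queries.*

*Proof.* Take $m=\min\{n,\lfloor\varepsilon^{-1/20}\rfloor\}$. Then $m\ge L^3$ and $\ln\ln m=\Theta(\ln\ln n_*)$. For $L^2\le k\le m$ we have $1\le A_k\le\sqrt k$. Let $\mathcal T$ contain $P_{s,k,A_k}$ for every such $k$ and every $s$ with exactly $k$ nonzero entries. By (9), this is a hiding family.

Let $z\in K$, and let $z_k^*$ be its $k$-th largest entry in absolute value. Put $\lambda=192Q'/L$. For $k\ge L^2$, choose $s$ to match the signs of the $k$ largest entries. This gives
$$z_k^*\le\frac{6Q'}{A_k}=\frac\lambda2\ln\frac{em}k .$$
With $\omega$ as in Lemma B.7(b), it follows that
$$\sum_j\omega(z_j/\lambda)\le L^2m^{1/3}+\sum_{k\le m}\sqrt{em/k}\le m+2\sqrt e\,m\le5m .$$
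Proposition B.6 and Lemma B.7(b) give $3\varepsilon\lambda=\Omega(\ln\ln m)$, that is, $Q'=\Omega(\varepsilon^{-1}L\ln\ln n_*)$. Finally, $Q'-Q=3b\sqrt m\le1/\varepsilon$. ∎

The statement of Theorem 4.2 about deterministic utilities follows from the last sentence of Proposition B.6.

**Theorem 4.3 (lower bound, restated).** *For $n\ge L^3$, the Shapley value in $\ell_2$-norm needs $\Omega\big(\frac{\sqrt n}\varepsilon L\ln\ln n_*\big)$ queries.*

*Proof.* Let $m=\lfloor n/2\rfloor$. For $j\le m$, put $y_j(S)=\mathbf 1\{2j-1\in S\}-\mathbf 1\{2j\in S\}$, and let $|y|$ be the number of nonzero $y_j$. Let $\mathcal K$ be the set of powers of two in $[m\,n_*^{-1/20},\,m/2]$. Every $k\in\mathcal K$ satisfies $k\ge L^2$ and $1\le A_k\le L/16$. Also $|\mathcal K|=\Theta(\ln n_*)$ and $|\mathcal K|\le L$. The indicators $I_k=\mathbf 1\{k/2<|y|\le k\}$, for $k\in\mathcal K$, have disjoint supports.

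*The prior.* Let $V$ have the orthonormal basis
$$\sigma_{k,B}\,I_k\,y^B\quad(k\in\mathcal K,\ B\subseteq[m],\ 1\le|B|\le k),\qquad\sigma_{k,B}^2=\varepsilon\,2^{-|B|}\binom k{|B|}^{-1}.$$
Under any $\mathbb E_p$, the signs of $y$ are independent and uniform given its support. So these functions are orthogonal under $\mathbb E_{1/2}$. They are nonzero, hence linearly independent. At any $S$, at most one $k$ contributes, and at most $\binom kl$ monomials of degree $l$ are nonzero. Thus (H1) holds.

*The test functions.* For $s\in\{\pm1\}^m$, let $h_s=\sum_{k\in\mathcal K}I_k\,P_{s,k,A_k}(y)$. Each summand has at most $\binom ml$ coefficients of degree $l$. Lemma B.8 gives $\|h_s\|_\infty\le1$ and $\|h_s\|_V^2\le L\varepsilon^{-3/2}\le b^2$. Thus (H2) holds.

*Their Shapley values.* Expanding the two partial derivatives in $\beta_{2j-1}(p)-\beta_{2j}(p)$ gives
$$(\Lambda f)_j=\frac12\int_0^1\mathbb E_p\big[f(S\cup\{2j-1\})-f(S\cup\{2j\})\big]\,dp ,$$
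where $S$ is a random subset of the other $n-2$ points. For $f=I_ky^B$, the difference vanishes if $j\notin B$. It has mean zero if $B$ contains an index other than $j$. For $B=\{j\}$ we obtain
$$\mu_k:=\int_0^1\Pr[k/2<X_p\le k]\,dp,\qquad X_p=1+\mathrm{Bin}\big(m-1,\,2p(1-p)\big).$$
On $[0,1/2]$, the mean of $X_p$ rises from $1$ to $(m+1)/2\ge k$ with slope at most $2m$. It therefore lies in $[5k/8,7k/8]$ on an interval of length at least $k/(8m)$. On that interval the variance is at most $k$, so by Chebyshev's inequality the probability is at least $1-64/k\ge1/2$. Hence $\mu_k\ge k/(16m)$.

It follows that $\Lambda V=\mathbb R^m$ and
$$\Lambda h_s=\frac{\bar A}{3m}\,s,\qquad\bar A=\sum_{k\in\mathcal K}\frac{m\mu_k}kA_k\ge\frac1{16}\sum_{k\in\mathcal K}A_k .$$
The $g$-th largest $k\in\mathcal K$ has $\ln(em/k)\le g+2$. Summing the harmonic series gives $\bar A=\Omega(L\ln\ln n_*)$.

*Conclusion.* The functions $h_s$ form a hiding family with $K=\{\|z\|_1\le6Q'm/\bar A\}$. Proposition B.6 and Lemma B.7(a) give
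$$Q\ge\sqrt m\Big(\frac{\bar A}{180\varepsilon}-3\varepsilon^{-4/5}\Big)=\Omega\Big(\frac{\sqrt n}\varepsilon L\ln\ln n_*\Big).\qquad∎$$
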